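\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\title{Model fitting from the spectral density of a random graph:\\ a short consistency proof and the role of the bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random graph model can be fitted by matching its limiting eigenvalue distribution to that of an observed graph. De Siqueira Santos, Fujita and Matias stated that minimizing the $\ell_1$ distance between the kernel-smoothed distributions gives a consistent estimator, and likewise for cumulative distribution functions. We give a short proof, based on one integration by parts and on the fact that a Fourier transform is bounded by the $\ell_1$ norm. It uses no limiting contrast, no equicontinuity and no general theorem on minimum contrast estimators. The kernel statement needs one correction: it allows any bandwidth tending to zero, and we show that every deterministic bandwidth of this kind fails for some model. With no further assumption on the model or the kernel, we prove consistency for all bandwidths that vanish slowly enough, for an explicit data-driven vanishing bandwidth, and for all fixed bandwidths. The statement on distribution functions is proved as it stands, with almost sure convergence.

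\medskip\noindent
\emph{Keywords:} random graphs, spectral density, minimum distance estimation, bandwidth, consistency.
\end{abstract}

\section{Introduction}

The eigenvalues of a network can be computed without knowing how the network arose. They therefore offer a common basis for fitting very different random graph models, including those with an intractable likelihood. Takahashi et al.~\cite{takahashi} built a fitting procedure on this idea, comparing spectral densities by the Kullback--Leibler divergence.

De Siqueira Santos, Fujita and Matias \cite{sfm} studied the version of this procedure that uses the $\ell_1$ distance. Their main theorem asserts that the estimator converges in probability to the true parameter, for any kernel and any bandwidth $\sigma_n\to0$, provided that
\begin{enumerate}
\item the empirical spectral distributions have almost sure weak limits, all carried by one bounded set,
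\item the limit determines the parameter and depends continuously on it, and
\item the parameter ranges over a compact set.
\end{enumerate}
A second theorem treats cumulative distribution functions. The argument in \cite{sfm} finds the limit of the contrast at every parameter, locates the minimum of that limit, and establishes equicontinuity. It then invokes a theorem on minimum contrast estimators \cite[Theorem~3.2.8]{dcd}. We know of no other proof of the kernel theorem.

Both estimators are instances of the minimum distance method of Wolfowitz \cite{wolfowitz}. For independent samples, Cao et al.~\cite{cao} studied minimum distance fitting to a density estimate, and Basu and Lindsay \cite{basu} smoothed data and model with the same fixed kernel. Hore and Barber \cite{hore} study the smoothed $\ell_1$ distance under the name of blurred total variation. The estimator based on distribution functions is a minimum Wasserstein estimator \cite{bassetti}. Once Wasserstein convergence of the spectra is checked, its consistency also follows from Theorem~2.1 of Bernton et al.~\cite{bernton}, whose proof uses epi-convergence.

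Here we replace the argument of \cite{sfm} by two inequalities. The first shows that the minimum of the contrast tends to zero. The second shows that the fitted and the observed distributions then have asymptotically the same characteristic function, which identifies the parameter. The ingredients are classical. Reasoning from the smallness of the minimal distance is Wolfowitz's idea. Approximating a kernel by a regular one and passing to characteristic functions are familiar tools of $\ell_1$ density estimation \cite{dg}, and integration by parts is used for kernel estimates of spectral densities in \cite{jing}.

We stress that \emph{the kernel theorem of \cite{sfm} is false if $\sigma_n\to0$ is arbitrary}. Its proof lets $n\to\infty$ while treating the bandwidth as fixed, and we give counterexamples, one of them in the Erd\H{o}s--R\'enyi model. We therefore require the bandwidth to be large compared with an observable residual, which tends to zero under the three assumptions above. This is our only added hypothesis. A similar condition, together with an impossibility result in its absence, appears in the work of Bott et al.~\cite{bott} on data with small measurement errors.

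Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:fit} defines the estimators. Section~\ref{sec:cv} contains the complete consistency proofs. Section~\ref{sec:counter}, which those proofs do not use, gives the counterexamples. We discuss the scope of the results in Section~\ref{sec:discussion} and conclude in Section~\ref{sec:conclusions}.

\section{Notation and definitions}
\label{sec:notation}

Let $G$ be an undirected graph on $n$ vertices, with adjacency matrix $\mathbf A$ and eigenvalues $\lambda_1,\dots,\lambda_n$. Its empirical spectral distribution (ESD) is
\[
\mu^G=\frac1n\sum_{i=1}^n\delta_{\lambda_i/\sqrt n}.
\]
Because the entries of $\mathbf A$ are $0$ or $1$,
\begin{equation}
\label{eq:moment}
\int x^2\,\mu^G(dx)=\frac{\operatorname{tr}\mathbf A^2}{n^2}\le1 .
\end{equation}

We write $F_\mu$ for the cumulative distribution function (CDF) of a probability measure $\mu$ on $\R$, and $\Rightarrow$ for weak convergence. Countably many test functions determine weak convergence on $\R$, so in almost sure weak convergence one null set serves for all test functions.

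Put $\|g\|_1=\int_\R|g(x)|\,dx$. A \emph{kernel} is an integrable function $\phi$ with $\int\phi=1$. It need not be nonnegative, bounded or continuous. For a \emph{bandwidth} $\sigma>0$ and an integrable $g$, let
\[
g_\sigma(x)=\sigma^{-1}g(x/\sigma),\qquad (g*\mu)(x)=\int g(x-\lambda)\,\mu(d\lambda).
\]
By Fubini's theorem, $\|g_\sigma*\mu\|_1\le\|g\|_1$. The function $\phi_\sigma*\mu$ is written $\mu(\phi_{\cdot,\sigma})$ in \cite{sfm}.

Finally, the Fourier transforms of $\mu$ and $g$ are $\chi_\mu(t)=\int e^{itx}\mu(dx)$ and $\chi_g(t)=\int e^{itx}g(x)\,dx$. Note that $|\chi_g(t)|\le\|g\|_1$.

\section{Fitting a model}
\label{sec:fit}

Let $\{P_\theta;\theta\in\Theta\}$, with $\Theta\subset\R^d$, be a random graph model. The assumptions of \cite{sfm} are as follows.
\begin{itemize}
\item[(A1)] Under each $P_\theta$, the ESD converges weakly, almost surely, to a probability measure $\mu_\theta$. All the $\mu_\theta$ are carried by one interval $[-L,L]$.
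\item[(A2)] The map $\theta\mapsto\mu_\theta$ is injective and continuous.
\item[(A3)] The set $\Theta$ is compact.
\end{itemize}
We only need continuity for weak convergence in (A2), so stronger notions, such as continuity in total variation, are covered as well.

We observe a graph $\G_n$ on $n$ vertices drawn from $P_{\theta^\star}$, and abbreviate $\mu_n=\mu^{\G_n}$, $F_n=F_{\mu_n}$ and $F_\theta=F_{\mu_\theta}$. Let $\phi$ be a kernel and $\sigma_n$ a bandwidth, which may depend on $\G_n$. The two contrasts are
\[
D_n(\theta)=\|\phi_{\sigma_n}*(\mu_n-\mu_\theta)\|_1,
\qquad
W_n(\theta)=\|F_n-F_\theta\|_1 .
\]
Let $\hat\theta_n$ be any minimizer of $D_n$, and $\tilde\theta_n$ any minimizer of $W_n$, chosen as functions of $\G_n$. They are measurable, since $\G_n$ takes finitely many values. The \emph{residual}
\[
\rho_n=\inf_{\theta\in\Theta}W_n(\theta)
\]
can be computed without knowing $\theta^\star$.

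\section{Convergence properties}
\label{sec:cv}

\begin{theorem}
\label{thm:kernel}
Assume (A1)--(A3). Let $\phi$ be any kernel and $(\sigma_n)$ a bounded sequence of bandwidths. If
\begin{equation}
\label{eq:band}
\rho_n/\sigma_n\to0
\end{equation}
almost surely (respectively, in probability), then $\hat\theta_n\to\theta^\star$ almost surely (respectively, in probability).
\end{theorem}

\begin{proof}
Fix an outcome for which $\mu_n\Rightarrow\mu_{\theta^\star}$ and \eqref{eq:band} holds. Let $\psi$ be a $C^1$ function with compact support. For probability measures $\mu$ and $\nu$, integration by parts gives $\psi_\sigma*(\mu-\nu)=(\psi_\sigma)'*(F_\mu-F_\nu)$. Writing $\phi=(\phi-\psi)+\psi$, we get
\begin{equation}
\label{eq:upper}
\|\phi_\sigma*(\mu-\nu)\|_1\le2\|\phi-\psi\|_1+\frac{\|\psi'\|_1}{\sigma}\,\|F_\mu-F_\nu\|_1 .
\end{equation}
Taking $\mu=\mu_n$, $\nu=\mu_\theta$ and the infimum over $\theta$ yields $D_n(\hat\theta_n)\le2\|\phi-\psi\|_1+\|\psi'\|_1\rho_n/\sigma_n$. Since $\|\phi-\psi\|_1$ can be made arbitrarily small, $D_n(\hat\theta_n)\to0$.

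Bounding the Fourier transform of $\phi_{\sigma_n}*(\mu_n-\mu_{\hat\theta_n})$ by its $\ell_1$ norm, we obtain, for every $t$,
\begin{equation}
\label{eq:lower}
|\chi_\phi(\sigma_nt)|\;\bigl|\chi_{\mu_n}(t)-\chi_{\mu_{\hat\theta_n}}(t)\bigr|\le D_n(\hat\theta_n)\to0 .
\end{equation}
Let $\theta$ be the limit of a subsequence of $(\hat\theta_n)$. Along it, the second factor tends to $|\chi_{\mu_{\theta^\star}}(t)-\chi_{\mu_\theta}(t)|$. If $\sigma_n\to0$, the first factor tends to $\chi_\phi(0)=1$, so $\chi_{\mu_\theta}=\chi_{\mu_{\theta^\star}}$. If $(\sigma_n)$ is only bounded, the first factor stays above $1/2$ for $t$ near $0$. The same identity follows, because compactly supported measures have analytic Fourier transforms. Thus $\mu_\theta=\mu_{\theta^\star}$, and $\theta=\theta^\star$ by injectivity. As $\Theta$ is compact, $\hat\theta_n\to\theta^\star$.

If \eqref{eq:band} holds in probability, every subsequence has a further subsequence along which it holds almost surely. The above applies along the latter, which gives convergence in probability.
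\end{proof}

The next theorem treats the CDF estimator. It also shows that \eqref{eq:band} always leaves room for vanishing bandwidths.

\begin{theorem}
\label{thm:cdf}
Assume (A1)--(A3). Then $\tilde\theta_n\to\theta^\star$ almost surely. Moreover, $\rho_n\to0$ almost surely and $\esp\rho_n\to0$.
\end{theorem}

\begin{proof}
Almost surely, $F_n\to F_{\theta^\star}$ outside a countable set. The difference $|F_n(x)-F_{\theta^\star}(x)|$ is at most $1$, and for $|x|>L$ it is at most $x^{-2}$, by \eqref{eq:moment} and Chebyshev's inequality. Dominated convergence gives $\rho_n\le W_n(\theta^\star)\to0$, almost surely and in mean. Integrating by parts,
\[
\bigl|\chi_{\mu_n}(t)-\chi_{\mu_{\tilde\theta_n}}(t)\bigr|
=\Bigl|t\int e^{itx}(F_n-F_{\tilde\theta_n})(x)\,dx\Bigr|\le|t|\,\rho_n\to0 .
\]
As before, $\theta^\star$ is the only possible limit of a subsequence of $(\tilde\theta_n)$, and compactness concludes the proof.
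\end{proof}

\begin{corollary}
\label{cor:band}
Assume (A1)--(A3), and let $\phi$ be any kernel.
\begin{itemize}
\item[(i)] The deterministic sequence $r_n=\sqrt{\esp\rho_n}$ tends to $0$. For every bandwidth $\sigma_n\to0$ with $\sigma_n\ge r_n$, we have $\hat\theta_n\to\theta^\star$ in probability.
\item[(ii)] For any positive sequence $s_n\to0$, take $\sigma_n=\max(s_n,\sqrt{\rho_n})$. Then $\sigma_n\to0$ and $\hat\theta_n\to\theta^\star$ almost surely.
\item[(iii)] For every fixed bandwidth $\sigma>0$, we have $\hat\theta_n\to\theta^\star$ almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
In the three cases we have, respectively, $\esp(\rho_n/\sigma_n)\le r_n$, $\rho_n/\sigma_n\le\sqrt{\rho_n}$ and $\rho_n/\sigma_n=\rho_n/\sigma$. So Theorem~\ref{thm:cdf} gives \eqref{eq:band}, and Theorem~\ref{thm:kernel} applies.
\end{proof}

\begin{remark}
The minimizers do exist. If $\theta_k\to\theta$, then $\|F_{\theta_k}-F_\theta\|_1\to0$ by bounded convergence on $[-L,L]$. Hence $W_n$ is continuous on the compact set $\Theta$, and so is $D_n$ by \eqref{eq:upper}.
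\end{remark}

\section{Counterexamples for unrestricted bandwidths}
\label{sec:counter}

We now show that \eqref{eq:band} cannot be replaced by $\sigma_n\to0$. In this section $\phi$ is the standard Gaussian density, so that $\int_{|x|\ge u}\phi_\sigma\le2e^{-u^2/(2\sigma^2)}$. Define the overlap
\[
\Omega_\sigma(\mu,\nu)=\int\min(\phi_\sigma*\mu,\phi_\sigma*\nu)=1-\tfrac12\|\phi_\sigma*(\mu-\nu)\|_1 .
\]
The estimator $\hat\theta_n$ maximizes $\Omega_{\sigma_n}(\mu_n,\mu_\theta)$.

In the Erd\H{o}s--R\'enyi (ER) model, edges are present independently with a fixed probability $p$. By the semicircle law \cite{arnold,tran}, the ESD converges weakly almost surely to the law $\nu_p$ of $2\sqrt{p(1-p)}\,X$, where $X$ has density $\frac2\pi\sqrt{(1-x^2)_+}$. For $0<p<1$, let $f_p$ be the density of $\nu_p$.

\subsection{No deterministic vanishing bandwidth suits all models}

\begin{proposition}
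\label{prop:all}
For every deterministic sequence of bandwidths $\sigma_n\to0$, there is a model with $\Theta=\{0,1\}$ that satisfies (A1)--(A3) and for which, under $P_0$, $\hat\theta_n=1$ for all large $n$.
\end{proposition}

\begin{proof}
Let $P_1$ be the ER model with $p=1/2$. Put $a_n=\sigma_n^{2/3}$ and $b_n=a_n\sqrt n$. For $P_0$ we construct deterministic graphs, for $n\ge2$, such that
\begin{equation}
\label{eq:gap}
\mu_n\Rightarrow\delta_0,\qquad \mu_n\bigl((-a_n,a_n)\bigr)\le45\,\sigma_n^{4/3}.
\end{equation}
If $b_n\le1$, take the complete graph. Its eigenvalues are $n-1$, once, and $-1$, so \eqref{eq:gap} holds along these $n$.

If $b_n>1$, let $q$ be the power of $5$ with $9b_n^2\le q<45b_n^2$. The Paley graph on $q$ vertices has eigenvalues $(q-1)/2$ and $(-1\pm\sqrt q)/2$ \cite[Section~9.1]{bh}, all of modulus at least $b_n$. Take $\lfloor n/q\rfloor$ disjoint copies of it, and leave the remaining vertices, fewer than $q$, isolated. Both $\mu_n((-a_n,a_n))$ and the second moment \eqref{eq:moment} are then at most $q/n\le45\sigma_n^{4/3}$. This proves \eqref{eq:gap}, and (A1)--(A3) follow.

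To bound the overlap with $\delta_0$, use the first density on $[-a_n/2,a_n/2]$ and the second elsewhere:
\[
\Omega_{\sigma_n}(\mu_n,\delta_0)\le45\,\sigma_n^{4/3}+4\exp\bigl(-\sigma_n^{-2/3}/8\bigr)=o(\sigma_n).
\]
On the other hand, smoothed densities are bounded by $1/\sigma_n$, and $\min(u,v)\ge\sigma_nuv$ for $u,v\in[0,1/\sigma_n]$. Therefore
\[
\frac{\Omega_{\sigma_n}(\mu_n,\nu_{1/2})}{\sigma_n}\ge\int(\phi_{\sigma_n}*\mu_n)(\phi_{\sigma_n}*\nu_{1/2})\longrightarrow f_{1/2}(0)=\frac2\pi,
\]
since the first factor converges weakly to $\delta_0$ and the second uniformly to $f_{1/2}$. For large $n$, the wrong parameter has the larger overlap.
\end{proof}

\subsection{Erd\H{o}s--R\'enyi random graph model}

The failure also occurs when all the limits have continuous densities. The ER model satisfies (A1)--(A3) on both parameter sets below. The second set is one of those used in \cite{sfm}.

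\begin{proposition}
\label{prop:er}
Consider the ER model with $\Theta=[1/2,9/10]$ or $\Theta=[1/2,1]$, and $\theta^\star=1/2$. There is a deterministic sequence $\sigma_n\to0$ such that $P_{\theta^\star}(\hat\theta_n>4/5)\to1$.
\end{proposition}

\begin{proof}
Let $K=[1/2,9/10]$. The densities $f_p$, $p\in K$, are uniformly bounded and uniformly equicontinuous. Hence $\phi_\sigma*\nu_p\to f_p$ uniformly on $\R$ and in $p\in K$ as $\sigma\to0$. Let $\mu$ be a probability measure with finite support $S$, and put $h(\sigma)=\sigma\sqrt{2\log(1/\sigma)}$. We claim that, uniformly in $p\in K$,
\begin{equation}
\label{eq:overlap}
\frac{\Omega_\sigma(\mu,\nu_p)}{2h(\sigma)}\longrightarrow\sum_{x\in S}f_p(x)\qquad(\sigma\to0).
\end{equation}
For the upper bound, bound the minimum by $\phi_\sigma*\nu_p$ within distance $h(\sigma)$ of $S$. Elsewhere, $\phi_\sigma*\mu$ has total mass at most $2\sigma=o(h(\sigma))$. For the lower bound, fix $c\in(0,1)$. Within distance $c\,h(\sigma)$ of $S$, the function $\phi_\sigma*\mu$ is at least a positive constant times $\sigma^{c^2-1}$, which tends to infinity. So the minimum there equals $\phi_\sigma*\nu_p$ for small $\sigma$. Letting $c\uparrow1$ proves \eqref{eq:overlap}.

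There are finitely many graphs on $n$ vertices. We can thus choose $\sigma_n<1/n$ so that the two sides of \eqref{eq:overlap} differ by at most $1$ for all their ESDs and all $p\in K$. Tao and Vu \cite[Corollary~1.4]{tv} proved that the ER graph with $p=1/2$ has $n$ distinct eigenvalues with probability tending to one. On that event, the sum in \eqref{eq:overlap} for $\mu=\mu_n$ equals $n\int f_p\,d\mu_n$. By weak convergence and equicontinuity,
\[
\frac{\Omega_{\sigma_n}(\mu_n,\nu_p)}{2n\,h(\sigma_n)}\longrightarrow\int f_p\,f_{1/2}=\esp f_{1/2}\bigl(2\sqrt{p(1-p)}\,X\bigr)
\]
in probability, uniformly in $p\in K$. The limit is strictly increasing in $p$. With probability tending to one, the overlap at $9/10$ therefore exceeds the overlap at every $p\in[1/2,4/5]$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Our proof is shorter because it follows a single number, the minimum of the contrast. The first step in \cite{sfm} asserts the convergence of $D_n(\theta)$ for every $\theta$, and at $\theta^\star$ it says that $D_n(\theta^\star)\to0$. Whenever this one assertion holds, so does $D_n(\hat\theta_n)\to0$, and \eqref{eq:lower} gives consistency even without \eqref{eq:band}. Thus \eqref{eq:lower} replaces all the remaining steps, and it applies to every bandwidth for which the original argument is valid.

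Proposition~\ref{prop:all} shows that a deterministic threshold, such as $r_n$ in Corollary~\ref{cor:band}(i), has to depend on the model. In particular, the condition $n\sigma_n\to\infty$, familiar from independent samples, is not sufficient. A vanishing bandwidth that works for all models must adapt, as the one in Corollary~\ref{cor:band}(ii) does. We do not claim that \eqref{eq:band} is necessary in each particular model.

The simulations in \cite{sfm} use Silverman's bandwidth, which has order $n^{-1/5}$ in the ER model with $0<p<1$. Theorem~\ref{thm:kernel} covers this case. Indeed, consider a symmetric matrix whose entries on and above the diagonal are independent, centered, uniformly bounded and of variance one. The CDF of its eigenvalues, scaled by $\sqrt n$, is uniformly within $O_P(n^{-1/2})$ of the semicircle CDF \cite[Theorem~1.1]{bai}. Apply this to $(\mathbf A+\mathbf B-p\mathbf J)/\sqrt{p(1-p)}$, where $\mathbf J$ is the all-ones matrix and $\mathbf B$ is diagonal with independent Bernoulli$(p)$ entries. Removing $p\mathbf J$ changes the CDF by at most $1/n$, and removing $\mathbf B$ moves each scaled eigenvalue by $O(n^{-1/2})$. As the limiting CDF is Lipschitz, $\Delta_n=\sup|F_n-F_{\nu_p}|=O_P(n^{-1/2})$. By \eqref{eq:moment},
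\[
\rho_n\le\int\min(\Delta_n,x^{-2})\,dx=4\sqrt{\Delta_n}=O_P(n^{-1/4}),
\]
so \eqref{eq:band} holds in probability.

Finally, the adjacency matrix enters Section~\ref{sec:cv} only through \eqref{eq:moment}, which can be avoided. Enlarge $L$ by one, and move every atom of $\mu_n$ outside $[-L,L]$ to the nearest endpoint. The mass moved tends to zero, so $D_n$ changes by $o(1)$ uniformly in $\theta$, while $W_n$ changes by a constant independent of $\theta$. Both theorems therefore hold for Laplacians and for other scalings under (A1)--(A3), with the integral in $\rho_n$ taken over $[-L,L]$.

\section{Conclusions}
\label{sec:conclusions}

Consistency of $\ell_1$ spectral model fitting follows from the elementary inequalities \eqref{eq:upper} and \eqref{eq:lower}. The CDF estimator is strongly consistent under exactly the assumptions of \cite{sfm}. The kernel estimator is consistent for the same models and every kernel, provided that the bandwidth dominates the residual of the CDF fit. Some restriction on the bandwidth is unavoidable, and this one can always be met from the data.

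\end{document}
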